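# Private optimization near the interpolation regime: optimal rates and the price of adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private optimization of smooth convex losses with quadratic growth. Asi, Chadha, Cheng and Duchi gave an algorithm that reaches error $\alpha$ on interpolation problems with roughly $\alpha^{-\rho}+\frac d\varepsilon\log\frac1\alpha$ samples and keeps the minimax rate, up to logarithms, on other problems. They argued that such adaptivity requires the polynomial term. We determine the trade-off between interpolation and non-interpolation error up to universal constants, for every distribution of the gradient noise at the optimum. One algorithm attains it, with at most $2n$ gradient evaluations and no knowledge of the noise. For the population loss the polynomial term turns out to be unnecessary. Under pure privacy, the optimal sample complexity of minimax-adaptive algorithms is $\Theta(\frac{\kappa d}{\varepsilon}\log\frac1\alpha+\frac1{\varepsilon^2}\log^2\frac1\alpha)$ as $\alpha\to0$, where $\kappa$ is the condition number. Under approximate privacy with $d\ge\log(8/\delta)$, adaptivity costs only a constant factor in the error.

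## 1 Introduction

In differentially private stochastic convex optimization (DP-SCO), we observe i.i.d. samples $S_1,\dots,S_n\sim P$ and must privately solve

$$\text{minimize } f(x)=\mathbb E_P[F(x;S)]\quad\text{subject to }x\in\mathcal X\subset\mathbb R^d. \tag{1}$$

The problem *interpolates* if one point minimizes almost every sample loss. Suppose the losses are $L$-Lipschitz and $H$-smooth, $\mathcal X$ has diameter $D$, and $f$ has $\lambda$-quadratic growth. Write $\kappa=H/\lambda$. Asi, Chadha, Cheng and Duchi [ACCD22, Theorems 2 and 3] give an $\varepsilon$-private algorithm whose error on interpolation problems is at most

$$LD\left(n^{-\mu}+e^{-\tilde\Theta(n/\kappa^2)}+e^{-\tilde\Theta(n\varepsilon/(\kappa d))}\right) \tag{2}$$

for any fixed $\mu$. On all other problems its error is $\tilde O(1/n+d^2/(n\varepsilon)^2)$.

This guarantee distinguishes only two cases. An arbitrarily small amount of label noise replaces (2) by a worst-case bound that does not improve as the noise vanishes. Two questions follow. What is the optimal error as a function of how far the problem is from interpolating? And how much must an algorithm lose because it does not know this in advance?

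### 1.1 Our contributions

We measure the distance from interpolation by $\xi=\|\nabla F(x^\star;S)\|$, the size of a sample gradient at a minimizer. Here we describe the results for pure privacy, with $K$ a universal constant.

1. **Optimal rates at every noise level** (Section 4). Given a target $\alpha$ and $n\ge K\frac{\kappa d}{\varepsilon}\log\frac{e\lambda D^2}{\alpha}$ samples, our algorithm has error at most
$$\alpha+\frac K\lambda\left[\frac{\sigma_2^2}{n}+\sigma_k^2\Big(\frac{d+t}{n\varepsilon}\Big)^{2-2/k}\right]$$
simultaneously for all $k\in[2,\infty]$. Here $\sigma_k=\|\xi\|_{L^k}$, and $t$ is essentially the logarithm of the ratio between the privacy error and $\alpha$. The full result (Theorem 2) covers every integrable $\xi$. It needs no Lipschitz bound and allows non-unique minimizers.

2. **Matching lower bounds** (Sections 3 and 5). For every noise distribution, the bound of Theorem 2, including $t$, is optimal up to a universal constant among algorithms with error $\alpha$ under interpolation. The required sample size is also optimal.

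3. **Adaptivity without a polynomial term** (Sections 4.3 and 5). An algorithm can be minimax optimal on Lipschitz problems, with no logarithmic loss, and have interpolation error $e^{-\Theta(n\varepsilon/(\kappa d))}+e^{-\Theta(d+\varepsilon\sqrt n)}$, up to scaling. Neither exponent can be improved. This replaces $n^{-\mu}$ in (2) by a stretched exponential and removes the $\kappa^2$ term.

4. **Approximate privacy** (Sections 3–5). The error bounds, upper and lower, extend to $(\varepsilon,\delta)$-privacy, where $t$ is capped at $\log(8/\delta)$. For $\delta>0$ we do not claim that the required sample size is optimal.

### 1.2 Related work

The minimax rates of DP-SCO are due to [BFTT19, FKT20], and to [ALD21] under growth conditions. The closest work is [ACCD22], from which we take the plan of shrinking the gradient bound as the iterates converge. That paper also remarks that its interpolation algorithm can be tuned to use about $\frac d\varepsilon\log^2\frac1\alpha$ samples. Its superefficiency theorem concerns the *empirical* loss, whose minimax rate has no $1/n$ term. We do not contradict that theorem. We show that the conclusion drawn from it, that adaptivity forces a polynomial term, fails for problem (1).

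Without privacy, SGD bounds in terms of the noise at the optimum are classical [MB11]. With privacy, low noise has been exploited for generalized linear models [ABGMU22], linear regression [VTJ22] and realizable online learning [AFKT23]. Work on heavy-tailed DP-SCO [LR23, ALT24, Low26] covers more general losses than ours, but uses known moment bounds on the gradients over the whole domain. Those bounds do not vanish under interpolation. Adaptive clipping is studied in [ATMR21, SR24]. The tail-sum form of the clipping trade-off appears in [AKMV19].

Our algorithm combines several known tools: stability of SGD [HRS16], phased output perturbation [FKT20], smooth sensitivity [NRS07], private histograms over dyadic scales [KV18], and the amortized count of backtracking steps in [Nes13]. The lower bounds use packing [HT10, BD14], fingerprinting [BUV14, SU16, BSU17], and a private constrained-risk argument of the kind in [AD20, CCV25]. The main new ingredients are a smooth sensitivity bound for SGD on shifted losses and a threshold search whose bias matches the constrained-risk lower bound.

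## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and $\Pi$ for projection onto $\mathcal X$. The set $\mathcal X$ is compact and convex, with diameter at most $D$. The minimum of $f$ on $\mathcal X$ is $f^\star$, and the set of minimizers is $\mathcal X^\star$. The letters $K$ and $c$ denote positive universal constants that may change between lines. The *error* of an algorithm $M$ is $\mathrm{Err}(M)=\mathbb Ef(M(S_1^n))-f^\star$.

**Definition 1.** An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr(M(\mathcal S)\in E)\le e^\varepsilon\Pr(M(\mathcal S')\in E)+\delta$ for all events $E$ and all datasets $\mathcal S,\mathcal S'$ that differ in one entry.

Throughout, $0<\varepsilon\le1$ and $0\le\delta<1$. We set
$$\Lambda=\log(8/\delta),\qquad \bar d=\min\{d,\sqrt{d\Lambda}\}.$$
For pure privacy, $\Lambda=\infty$ and $\bar d=d$.

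**Definition 2.** Let $0<\lambda\le H$. Problem (1) is *admissible* if every $F(\cdot;s)$ is convex and $H$-smooth on $\mathbb R^d$, $f$ is finite, and $f(x)-f^\star\ge\frac\lambda2\operatorname{dist}(x,\mathcal X^\star)^2$ on $\mathcal X$.

Our algorithm knows $H$, $\lambda$ and $D$. We ask for smoothness on all of $\mathbb R^d$, whereas [ACCD22] define it on $\mathcal X$. The privacy proofs use only convexity and smoothness.

For an integrable random variable $Y\ge0$, let $Q_Y$ be its nonincreasing rearrangement on $(0,1]$, so that $Q_Y(U)$ has the law of $Y$ when $U$ is uniform. Define
$$\omega_Y(u)=\int_0^{\min\{u,1\}}Q_Y(v)\,dv .$$
We call any such function a *profile*. The following properties are standard, and we use them without comment.

- $\omega_Y$ is concave and nondecreasing, so $\omega_Y(au)\le a\,\omega_Y(u)$ for $a\ge1$.
- $\omega_Y$ is monotone and subadditive in $Y$.
- $\mathbb E[Y1_E]\le\omega_Y(\Pr(E))$ for every event $E$, and $y\min\{u,\Pr(Y>y)\}\le\omega_Y(u)$.

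**Definition 3.** The *noise profile* of an admissible problem is $\omega_\xi$, where $\xi=\|\nabla F(x^\star;S)\|$ and $x^\star\in\mathcal X^\star$. For a profile $\omega$, let $\mathcal P(\omega)$ be the class of admissible problems with $\omega_\xi\le\omega$.

By (9) below, the noise profile does not depend on the choice of $x^\star$. It vanishes exactly for interpolation problems. Our rates are expressed through

$$V=\int_{1/n}^1\frac{\omega(u)^2}{u^2}\,du,\qquad t=\min\left\{\Lambda,\ \log\Big(1+\frac{\omega(\bar d/(n\varepsilon))}{\sqrt{\lambda\alpha}}\Big)\right\},$$

$$R_\alpha(\omega)=\frac1\lambda\left[\frac Vn+\omega\Big(\frac{\bar d+t}{n\varepsilon}\Big)^2\right]. \tag{3}$$

We write $R_\infty(\omega)$ for (3) with $t=0$. The quantity $R_\alpha(\omega)$ is nondecreasing in $\omega$. For $\omega=\omega_\xi$, Hölder's inequality gives $\omega(u)\le\sigma_ku^{1-1/k}$, and Hardy's inequality gives $V\le4\sigma_2^2$.

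## 3 Hardness near interpolation

We first give limits that hold even when the noise profile is known. In all lower bounds, $\mathcal X$ is the origin-centered ball of diameter $D$, the loss is

$$F(x;(a,z))=\tfrac a2\|x\|^2-\langle z,x\rangle,\qquad a\in[0,H],\ z\in\mathbb R^d, \tag{4}$$

and $\delta\le\min\{\varepsilon^2,d^{-2},e^{-16}\}$.

**Theorem 1.** *Let $M$ be $(\varepsilon,\delta)$-DP.*

1. *For every profile $\omega$ with $R_\infty(\omega)\le\lambda D^2$, we have $\sup_{\mathcal P(\omega)}\mathrm{Err}(M)\ge cR_\infty(\omega)$.*
2. *If $\delta=0$ and $\mathrm{Err}(M)\le\alpha\le c\lambda D^2$ on all admissible interpolation problems, then $n\ge c\frac{\kappa d}{\varepsilon}\log\frac{\lambda D^2}{\alpha}$.*

Part 2 is the population version of [ACCD22, Theorem 4]. The proof is in Appendix B.

## 4 Optimal rates near interpolation

Our algorithm alternates between choosing a clipping threshold and running SGD with that threshold. Sections 4.1 and 4.2 describe these two steps, and Section 4.3 combines them. Proofs are in Appendix C.

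### 4.1 SGD with smooth sensitivity

Clipping every gradient can destroy the stability of SGD. We instead clip each sample once, at a fixed center $x$, by subtracting a linear function from its loss. The resulting losses are still convex and smooth. Their gradients are bounded in terms of the distance from $x$, so we scale the noise to the distance that SGD actually travels.

If $d\le\Lambda$, let $Z\in\mathbb R^d$ have density proportional to $(d+\|z\|)^{-4d}$. Otherwise let $Z\sim\mathsf N(0,\Lambda I)$.

> **Algorithm 1:** $\mathrm{SGD}(x,C,z,\eta,m)$, with center $x\in\mathcal X$, threshold $C>0$ and start $z\in\mathcal X$.
>
> 1. Define $e(s)=(1-C/\|\nabla F(x;s)\|)_+\nabla F(x;s)$ and $\tilde F(y;s)=F(y;s)-\langle e(s),y\rangle$.
> 2. Take $m$ fresh samples $s_1,\dots,s_m$. Set $y_1=z$ and $y_{i+1}=\Pi(y_i-\eta\nabla\tilde F(y_i;s_i))$.
> 3. Set $\bar y=\frac1m\sum_{i\le m}y_i$ and $G=C+H\max_{i\le m}\|y_i-x\|$.
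> 4. Return $z'=\Pi(\bar y+32\eta GZ/\varepsilon)$.

Given the center $x$, let $x^\star$ be its nearest minimizer, and put
$$\Delta=\|x-x^\star\|,\qquad Y=\|\nabla F(x;S)\|,\qquad \beta=\mathbb E(Y-C)_+ .$$
Smoothness gives $Y\le\xi+H\Delta$, so
$$\omega_Y(u)\le\omega_\xi(u)+uH\Delta. \tag{5}$$
Let $\tilde f=\mathbb E\tilde F(\cdot;S)$. It differs from $f$ by a linear function of slope at most $\beta$. Finally, set $v=\mathbb E\|\nabla\tilde F(x^\star;S)\|^2$ and $\Gamma=\max_{i\le m}\|y_i-x^\star\|$.

**Proposition 1.** *If $\eta H\le\varepsilon/(32\bar d)$, then Algorithm 1 is $(\varepsilon,\delta)$-DP. If in addition the problem is admissible and $m\le n$, then with $V$ computed from $\omega_\xi$:*

1. *$\eta\sqrt{mv}\le2B$, where $B=\Delta+\eta(m\beta+\sqrt{mV}+C)$.*
2. *$\mathbb E\tilde f(\bar y)-\tilde f(w)\le\frac{\|z-w\|^2}{2\eta m}+2\eta v+4\eta H(f(w)-f^\star)$ for every $w\in\mathcal X$.*
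3. *$\|\Gamma\|_{L^2}\le\|z-x^\star\|+2\eta m\beta+6\eta\sqrt{mv}$.*
4. *$\|z'-\bar y\|_{L^2}\le32\eta\frac{\bar d}{\varepsilon}(C+H\Delta+H\|\Gamma\|_{L^2})$.*

### 4.2 Choosing the threshold

We search upward from a base value $b$ over dyadic levels. Higher levels need more samples to be selected, which makes large overestimates very unlikely. When many gradients lie above the current window of levels, we move up and double both the window and the batch.

> **Algorithm 2:** $\mathrm{Threshold}(x,b,\bar C,m,\ell)$, with $0<b\le\bar C\le\infty$ and $\ell\in\mathbb N\cup\{\infty\}$.
>
> Let $\mathrm{lev}(s)=\min\{k\ge0:\|\nabla F(x;s)\|\le2^kb\}$. Set $a_0=0$ and $a_i=(2^i-1)\ell$ for $i\ge1$. For rounds $i=0,1,\dots$:
>
> 1. If $2^{a_i}b\ge\bar C$, return $\bar C$.
> 2. Take $2^im$ fresh samples. For each integer $k$ with $a_i<k\le a_{i+1}$, let $N_k$ count the samples with $\min\{\mathrm{lev}(s),a_{i+1}\}=k$.
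> 3. Draw independent $\zeta_k\sim\mathrm{Laplace}(2/\varepsilon)$. Call $k$ *heavy* if
> $$N_k+\min\{\zeta_k,8\Lambda/\varepsilon\}>h_k:=8\big(2^i\bar d+\min\{k,\Lambda\}\big)/\varepsilon,$$
> and *light* otherwise.
> 4. If $a_{i+1}$ is heavy, go to the next round. Otherwise let $\hat k$ be the largest heavy level of this round, or $a_i$ if there is none. Return $\min\{2^{\hat k}b,\bar C\}$.

When $\ell=\infty$ there is a single round, in which almost surely only finitely many levels are heavy.

**Proposition 2.** *Algorithm 2 is $(\varepsilon,\delta)$-DP. Its output $C$ is at least $b$, and it uses at most $m+2(m/\ell)\log_2(C/b)$ samples. Put*
$$q=\frac{\bar d}{m\varepsilon},\qquad t_Y=\log\Big(1+\frac{\omega_Y(q)}{qb}\Big),\qquad p=\frac{\bar d+\min\{t_Y,\ell,\Lambda\}}{m\varepsilon}.$$
*If $\bar C>\omega_Y(q)/q$, then $C$ and $\beta=\mathbb E[(Y-C)_+\mid C]$ satisfy*
$$\|C\|_{L^2}\le K\big(b+\omega_Y(q)/q\big),\qquad\|\beta\|_{L^2}\le K\omega_Y(p).$$

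### 4.3 Adaptive algorithm

Fix a sufficiently large universal constant $A\ge32$. The algorithm first runs epochs of constant size, which give linear convergence down to a noise floor. It then doubles the epoch size, which lowers the floor. A last stage, following [FKT20], converts distance into excess loss without losing a factor of $\kappa$.

> **Algorithm 3:** adaptive algorithm with accuracy parameter $\alpha$.
>
> 1. Let $m_0$ be the least power of two that is at least $A^3\kappa\bar d/\varepsilon$. Let $N$ be the largest power of two that is at most $n/A$. Set $T=N/m_0$ and $J=T+\log_2T$.
> 2. Let $(m_1,\dots,m_J)$ consist of $T$ copies of $m_0$, followed by $2m_0,4m_0,\dots,N$. Pick any $x_0\in\mathcal X$ and set $r_0=2D$.
> 3. For $j=1,\dots,J$, with $q_j=\bar d/(m_j\varepsilon)$:
>    - $b_j=(\lambda/q_j)\max\{r_{j-1}/A,\sqrt{\alpha/\lambda}\}$;
>    - $C_j=\mathrm{Threshold}(x_{j-1},b_j,2\lambda D/q_j,m_j,m_j/m_0)$ and $r_j=q_jC_j/\lambda$;
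>    - $x_j=\mathrm{SGD}(x_{j-1},C_j,x_{j-1},A^2/(\lambda m_j),m_j)$.
> 4. Set $C=\mathrm{Threshold}(x_J,\sqrt{\lambda\alpha}/q_J,\infty,N,\infty)$ and $z_0=x_J$.
> 5. For $0\le k<\log_2N$, set $z_{k+1}=\mathrm{SGD}(x_J,C,z_k,4^{-k}/(\lambda N),2^{-k}N)$.
> 6. Return $z_{\log_2N}$.

**Theorem 2 (main theorem).** *Let $0<\alpha\le\lambda D^2$ and*
$$n\ge K\frac{\kappa\bar d}{\varepsilon}\log\frac{e\lambda D^2}{\alpha}. \tag{6}$$
*Algorithm 3, run with accuracy parameter $c\alpha$, is $(\varepsilon,\delta)$-DP and evaluates at most $2n$ sample gradients. On every admissible problem,*
$$\mathrm{Err}\le\alpha+K\,R_\alpha(\omega_\xi).$$

On interpolation problems $R_\alpha(\omega_\xi)=0$, so the error can be made $\lambda D^2e^{-cn\varepsilon/(\kappa\bar d)}$. The next corollary shows what is possible while also keeping the minimax rate. For $L\ge\lambda D$, write
$$R_L=\frac{L^2}{\lambda}\Big(\frac1n+\frac{d^2}{n^2\varepsilon^2}\Big).$$
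We call a problem $L$-Lipschitz if its sample gradients have norm at most $L$ on $\mathcal X$.

**Corollary 1.** *Let $\delta=0$, $R_L\le\lambda D^2$, and $n\ge K\frac{\kappa d}{\varepsilon}\log(e+HD/L)$. One $\varepsilon$-DP algorithm has error at most $KR_L$ on all admissible $L$-Lipschitz problems, and error at most*
$$\lambda D^2\exp\Big(-\frac{cn\varepsilon}{\kappa d}\Big)+R_L\exp\big(-d-\varepsilon\sqrt n\big) \tag{7}$$
*on all admissible interpolation problems.*

*Proof.* Put $q=d/(n\varepsilon)$ and let $\alpha$ equal (7). For suitable constants, $\alpha\le\lambda D^2$ and (6) holds, so Theorem 2 gives the second claim.

On a Lipschitz problem, $\omega_\xi(u)\le Lu$ and $V\le L^2$. Since $\lambda\alpha\ge L^2q^2e^{-d-\varepsilon\sqrt n}$, we have $t\le d+\varepsilon\sqrt n$. Hence $R_\alpha(\omega_\xi)\le KR_L$.

It remains to check that $\alpha\le KR_L$. The factor $e^{-c/(2\kappa q)}$ is at most $(L/HD)^2$, by the condition on $n$, and it is also at most $K(\kappa q)^2$. Multiplying these two bounds shows that the first term of (7) is at most $KL^2q^2/\lambda$. ∎

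**Corollary 2.** *Let $\delta>0$, $d\ge\Lambda$, and $n\ge K\kappa\bar d/\varepsilon$. One $(\varepsilon,\delta)$-DP algorithm has error at most $\lambda D^2e^{-cn\varepsilon/(\kappa\bar d)}+KR_\infty(\omega_\xi)$ on every admissible problem.*

*Proof.* Here $t\le\Lambda\le\bar d$, so $R_\alpha\le4R_\infty$ for every $\alpha$. Apply Theorem 2. ∎

## 5 Optimality and superefficiency

It remains to show that the term $t$ in (3) is necessary. We keep the conventions of Section 3. Proofs are in Appendix D.

**Theorem 3.** *Let $M$ be $(\varepsilon,\delta)$-DP, with error at most $\alpha$ on all admissible interpolation problems. For every profile $\omega$ with $R_\alpha(\omega)\le\lambda D^2$,*
$$\sup_{\mathcal P(\omega)}\mathrm{Err}(M)\ge cR_\alpha(\omega).$$

Thus, among algorithms with interpolation error $\alpha$, Algorithm 3 is optimal up to a universal constant on all classes $\mathcal P(\omega)$ with $\alpha\le R_\alpha(\omega)\le\lambda D^2$ at once. Under pure privacy, Theorem 1 shows that (6) is also necessary for small $\alpha$.

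**Corollary 3.** *Let $\delta=0$, $L\ge\lambda D$, $\gamma\ge1$, and $\gamma R_L\le c\lambda D^2$. Suppose an $\varepsilon$-DP algorithm has error at most $\gamma R_L$ on all admissible $L$-Lipschitz problems. Then its worst-case error on those that interpolate is at least*
$$R_L\exp\big(-K\sqrt\gamma\,(d+\varepsilon\sqrt n)\big).$$

Combining Corollaries 1 and 3 with Theorem 1 settles the sample complexity question of [ACCD22] for problem (1). Fix all parameters except $\alpha$, and consider pure-DP algorithms with error $KR_L$ on Lipschitz problems. For all sufficiently small $\alpha$, the number of samples they need to reach error $\alpha$ under interpolation is

$$\Theta\left(\frac{\kappa d}{\varepsilon}\log\frac{\lambda D^2}{\alpha}+\frac1{\varepsilon^2}\log^2\frac{\lambda D^2}{\alpha}\right).$$

## References

- [ABGMU22] R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah. Differentially private generalized linear models revisited. NeurIPS 2022.
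- [ACCD22] H. Asi, K. Chadha, G. Cheng, J. Duchi. Private optimization in the interpolation regime: faster rates and hardness results. ICML 2022; arXiv:2210.17070.
- [AD20] H. Asi, J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630.
- [AFKT23] H. Asi, V. Feldman, T. Koren, K. Talwar. Near-optimal algorithms for private online optimization in the realizable regime. ICML 2023.
- [AKMV19] K. Amin, A. Kulesza, A. Muñoz Medina, S. Vassilvitskii. Bounding user contributions: a bias-variance trade-off in differential privacy. ICML 2019.
- [ALD21] H. Asi, D. Levy, J. Duchi. Adapting to function difficulty and growth conditions in private optimization. NeurIPS 2021.
- [ALT24] H. Asi, D. Liu, K. Tian. Private stochastic convex optimization with heavy tails: near-optimality from simple reductions. arXiv:2406.02789.
- [ATMR21] G. Andrew, O. Thakkar, H. B. McMahan, S. Ramaswamy. Differentially private learning with adaptive clipping. NeurIPS 2021.
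- [BD14] R. F. Barber, J. Duchi. Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451.
- [BFTT19] R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS 2019.
- [BSU17] M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. SODA 2017.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CCV25] T. T. Cai, A. Chakraborty, L. Vuursteen. The cost of adaptation under differential privacy: optimal adaptive federated density estimation. arXiv:2512.14337.
- [FKT20] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC 2020.
- [HRS16] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML 2016.
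- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [KV18] V. Karwa, S. Vadhan. Finite sample differentially private confidence intervals. ITCS 2018.
- [LM00] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics, 2000.
- [Low26] A. Lowy. Optimal rates for pure ε-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492.
- [LR23] A. Lowy, M. Razaviyayn. Private stochastic optimization with large worst-case Lipschitz parameter. arXiv:2209.07403.
- [MB11] E. Moulines, F. Bach. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. NeurIPS 2011.
- [Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
- [Nes13] Y. Nesterov. Gradient methods for minimizing composite functions. Mathematical Programming, 2013.
- [NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
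- [SR24] E. Shulgin, P. Richtárik. On the convergence of DP-SGD with adaptive clipping. arXiv:2412.19916.
- [SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.
- [VTJ22] P. Varshney, A. Thakurta, P. Jain. (Nearly) optimal private linear regression via adaptive clipping. COLT 2022.

## A Results from previous work

**Smoothness.** A convex $H$-smooth function $\phi$ on $\mathbb R^d$ satisfies [Nes04, Theorem 2.1.5]
$$\phi(w)\ge\phi(y)+\langle\nabla\phi(y),w-y\rangle+\tfrac1{2H}\|\nabla\phi(w)-\nabla\phi(y)\|^2. \tag{8}$$
The map $y\mapsto\Pi(y-\eta\nabla\phi(y))$ is nonexpansive for $\eta\le2/H$ [HRS16]. Apply (8) to $F(\cdot;S)$ with $y=x^\star$, take expectations, and use $\langle\nabla f(x^\star),w-x^\star\rangle\ge0$. This gives, for $w\in\mathcal X$,
$$\mathbb E\|\nabla F(w;S)-\nabla F(x^\star;S)\|^2\le2H(f(w)-f^\star). \tag{9}$$

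**Concentration.** A binomial variable $X$ with mean $\mu$ satisfies $\Pr(X\ge h)\le(e\mu/h)^h$ for $h\ge\mu$, and $\Pr(X\le\mu/2)\le e^{-\mu/8}$. For $g\sim\mathsf N(0,I_d)$, we have $\big|\|g\|^2-d\big|\le2\sqrt{d\Lambda}+2\Lambda$ with probability at least $1-2e^{-\Lambda}$ [LM00].

**Group privacy.** Suppose draws from $P$ and $P'$ can be coupled to differ with probability at most $u$. Couple the $n$ samples and apply group privacy, as in [KV18]. For every $k>0$ and every event $E$ about the output of an $(\varepsilon,\delta)$-DP algorithm,
$$\Pr\nolimits_P(E)\le e^{k\varepsilon}\big(\Pr\nolimits_{P'}(E)+\delta/\varepsilon\big)+\Pr(\mathrm{Bin}(n,u)>k). \tag{10}$$
The last term is at most $1/4$ when $k\ge4nu$. Under the conventions of Section 3, $\Lambda\ge16$ and $\delta/\varepsilon\le\sqrt\delta\le3e^{-\Lambda/2}$.

## B Proofs from Section 3

### B.1 Proof of Theorem 1, part 1

Write $\omega(u)=\int_0^uQ$ for $u\le1$, and let $U$ be uniform on $(0,1)$. We use samples $(\lambda,X)$ in (4), where $\|X\|\le Q(U)/2$ and the mean $\mu=\mathbb EX$ satisfies $\|\mu\|\le\lambda D/2$. Then
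$$f(x)-f^\star=\tfrac\lambda2\|x-\mu/\lambda\|^2,\qquad\xi=\|X-\mu\|.$$
For $u\le1$ we have $\omega_\xi(u)\le\omega(u)/2+u\,\omega(1)/2\le\omega(u)$, so the problem lies in $\mathcal P(\omega)$. Each construction below has $\|\mu\|\le\frac12\sqrt{\lambda R_\infty(\omega)}\le\lambda D/2$. Let $P_0$ be the problem with $X=0$, and let $\hat x$ be the output of $M$.

Put $\mathcal E=\sup_{\mathcal P(\omega)}\mathrm{Err}(M)$. We bound the two terms of $R_\infty$ separately.

**Statistical term.** Let $Q'=\min\{Q,Q(1/n)\}$ and $\sigma^2=\int_0^1Q'^2$. Then
$$Q(1/n)^2/n\le\sigma^2\le V+n\,\omega(1/n)^2 .$$
Since $\omega(u)\le\int_0^uQ'+\omega(1/n)$, Hardy's inequality gives $\sqrt V\le2\sigma+\sqrt n\,\omega(1/n)$.

Suppose $\sigma>0$. Take $X=\frac12\varsigma Q'(U)e_1$, where $e_1$ is a coordinate vector and $\varsigma$ is a sign with $\mathbb E[\varsigma\mid U]=\pm Q'(U)/(4\sigma\sqrt n)$. This conditional mean lies in $[-\frac14,\frac14]$. The two distributions have means $\pm\sigma e_1/(8\sqrt n)$. As $y\log\frac{1+y}{1-y}\le3y^2$ for $|y|\le\frac14$, their $n$-fold products have KL divergence at most $3/16$. Le Cam's two-point bound gives $\mathcal E\ge c\sigma^2/(\lambda n)$.

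It now suffices to prove $\mathcal E\ge c\,\omega(\bar d/(n\varepsilon))^2/\lambda$, since this also controls $\omega(1/n)^2/\lambda$.

**Privacy term when $d<256\Lambda$.** Let $d'=\lfloor\min\{d,\Lambda\}\rfloor$, so $d'\ge\bar d/32$, and let $u=\min\{1,d'/(16n\varepsilon)\}$. Take a $\frac18$-separated set of at least $8^{d'}$ points $w$ in the unit ball of $\mathbb R^{d'}\subset\mathbb R^d$. For each $w$, let $P_w$ be given by $X=\frac12Q(U)1\{U\le u\}w$.

The open balls $E_w$ of radius $\omega(u)/(32\lambda)$ around the minimizers $\omega(u)w/(2\lambda)$ are disjoint. If $\mathcal E<c\,\omega(u)^2/\lambda$ with $c$ small, Markov's inequality gives $\Pr_{P_w}(\hat x\in E_w)\ge\frac12$. By (10) with $k=d'/(4\varepsilon)$,
$$\Pr\nolimits_{P_0}(\hat x\in E_w)\ge\tfrac14e^{-d'/4}-3e^{-\Lambda/2}\ge\tfrac3{16}e^{-d'/4}.$$
These probabilities sum to more than one, a contradiction.

**Privacy term when $d\ge256\Lambda$.** Let $I=\lfloor\sqrt{d/\Lambda}/16\rfloor$ and $u=\min\{1,I\Lambda/(32n\varepsilon)\}$. Then $I\Lambda\ge\bar d/32$. For $w_1,\dots,w_I\in\{\pm1\}^d$ with average $\bar w$, take
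$$X=\tfrac12Q(U)1\{U\le u\}\,w_\iota/\sqrt d,$$
where $\iota$ is an independent uniform index. Let $g$ be the coordinatewise projection of $2\lambda\sqrt d\,\hat x/\omega(u)$ onto $[-1,1]^d$. If $\mathcal E<c\,\omega(u)^2/\lambda$ with $c$ small, then $\mathbb E\|g-\bar w\|_1\le d/6$.

Draw $\theta$ uniformly from $[-1,1]^d$, and draw the entries $w_{ij}$ independently with means $\theta_j$. For $\psi_j(\theta)=\mathbb E[g_j\mid\theta]$, differentiating the likelihood gives
$$\mathbb E\Big[g_j\sum_i(w_{ij}-\theta_j)\,\Big|\,\theta\Big]=(1-\theta_j^2)\,\partial_j\psi_j(\theta).$$
Integration by parts yields the fingerprinting inequality (cf. [BSU17])
$$\sum_i\mathbb E\langle g,w_i-\theta\rangle=2\mathbb E\langle g,\theta\rangle\ge\frac{2d}3-2\mathbb E\|g-\bar w\|_1\ge\frac d3 .$$

Now replace $w_i$, in the algorithm's input only, by an independent copy. Hoeffding's inequality bounds the probability of $\langle g,w_i-\theta\rangle>\sqrt{d\Lambda}$ by $e^{-\Lambda/2}$. The replacement changes each sample with probability at most $\Lambda/(32n\varepsilon)$. Apply (10) with $k=\Lambda/(4\varepsilon)$, whose binomial term is at most $(e/8)^k\le e^{-\Lambda/4}$. In the original experiment the same event therefore has probability at most $5e^{-\Lambda/4}$.

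Since $e^{-\Lambda/4}\le d^{-1/2}$, we obtain
$$\mathbb E\langle g,w_i-\theta\rangle\le\sqrt{d\Lambda}+10\sqrt d\le4\sqrt{d\Lambda}.$$
Summing over $i$ gives at most $d/4$, a contradiction. ∎

### B.2 Proof of Theorem 1, part 2

For $w\in\mathcal X$, let the sample be $(H,Hw)$ with probability $1/\kappa$, and $(0,0)$ otherwise. This is an admissible interpolation problem with $f(x)-f^\star=\frac\lambda2\|x-w\|^2$.

Choose at least $(\sqrt{\lambda D^2/\alpha}/8)^d$ points $w$ that are $4\sqrt{\alpha/\lambda}$-separated. Under the problem indexed by $w$, the output lies in the open ball of radius $2\sqrt{\alpha/\lambda}$ around $w$ with probability at least $\frac12$. By (10) with $k=4n/\kappa$, it does so with probability at least $\frac14e^{-4n\varepsilon/\kappa}$ on the all-zero dataset. The balls are disjoint, so $(\sqrt{\lambda D^2/\alpha}/8)^d\le4e^{4n\varepsilon/\kappa}$. ∎

## C Proofs from Section 4

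### C.1 Proof of Proposition 1

**Privacy.** By construction, $\|\nabla\tilde F(y;s)\|\le C+H\|y-x\|$ for all $y$ and $s$. Consider two runs whose samples differ only at index $j$, and mark the second with primes. They agree through $y_j$. Their next iterates differ by at most
$$2\eta(C+H\|y_j-x\|)\le2\eta\min\{G,G'\},$$
and all later steps are nonexpansive. Hence
$$\|\bar y-\bar y'\|\le2\eta G,\qquad|\log(G'/G)|\le2\eta H.$$
After a common affine map, the two outputs before projection are $Z$ and $e^\tau Z+w$, with $|\tau|\le\varepsilon/(16\bar d)$ and $\|w\|\le\varepsilon/16$.

If $d\le\Lambda$, the log-density of $Z$ is $4$-Lipschitz, and it changes by at most $4d|\tau|$ when its argument is dilated by $e^\tau$. Including the Jacobian, the privacy loss is at most $5d|\tau|+4\|w\|\le\varepsilon$.

If $d>\Lambda$, write $Z=\sqrt\Lambda\,g$. The privacy loss at $Z$ equals
$$d\tau+\frac{e^{-2\tau}-1}2\|g\|^2+e^{-2\tau}\Big(\frac{\|w\|^2}{2\Lambda}-\frac{\langle g,w\rangle}{\sqrt\Lambda}\Big).$$
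With probability at least $1-3e^{-\Lambda}\ge1-\delta$, both $\big|\|g\|^2-d\big|\le4\bar d$ and $-\langle g,w\rangle\le\sqrt{2\Lambda}\|w\|$ hold. The loss is then at most $2d\tau^2+5\bar d|\tau|+2\|w\|\le\varepsilon$.

**Item 1.** Enlarge the probability space so that $\xi=Q_\xi(U)$ with $U$ uniform. On $\{U\le1/n\}$, use $\|\nabla\tilde F(x^\star;S)\|\le C+H\Delta$.

On $\{U>1/n\}$, use $\|\nabla\tilde F(x^\star;S)\|\le\xi+\|e(S)\|$. The bound $\|e\|\le\xi+H\Delta$ implies $\|e\|^2\le\xi^2+2H\Delta\|e\|$, and so $(\xi+\|e\|)^2\le4\xi^2+4H\Delta\|e\|$.

Since $Q_\xi(u)\le\omega_\xi(u)/u$ and $\mathbb E\|e\|=\beta$,
$$v\le4V+4H\Delta\beta+(C+H\Delta)^2/n.$$
Using $\eta H\le1$ and $m\le n$, we get
$$\eta\sqrt{mv}\le2\eta\sqrt{mV}+(\Delta+\eta m\beta)+(\eta C+\Delta)\le2B.$$

**Item 2.** Write $g_i=\nabla\tilde F(\cdot;s_i)$ and expand $\|y_i-\eta g_i(y_i)-w\|^2$. Bound the inner product by (8), and use
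$$\|g_i(y_i)\|^2\le2\|g_i(w)\|^2+2\|g_i(y_i)-g_i(w)\|^2 .$$
Since $2\eta^2\le\eta/H$, the gradient differences can be dropped, leaving
$$\|y_{i+1}-w\|^2\le\|y_i-w\|^2-2\eta\big(\tilde F(y_i;s_i)-\tilde F(w;s_i)\big)+2\eta^2\|g_i(w)\|^2. \tag{11}$$
By (9), $\mathbb E\|g_i(w)\|^2\le2v+4H(f(w)-f^\star)$. Take expectations in (11), sum over $i$, and apply Jensen's inequality.

**Item 3.** Take $w=x^\star$ in (11). Convexity and the optimality of $x^\star$ give
$$\tilde F(y_i;s_i)-\tilde F(x^\star;s_i)\ge-\beta\Gamma+\langle g_i(x^\star)-\mathbb Eg_i(x^\star),y_i-x^\star\rangle.$$
The inner products are martingale differences with total variance at most $mv\|\Gamma\|_{L^2}^2$. Summing (11) and applying Doob's $L^2$ inequality yields
$$\|\Gamma\|_{L^2}^2\le\|z-x^\star\|^2+2\eta^2mv+\big(2\eta m\beta+4\eta\sqrt{mv}\big)\|\Gamma\|_{L^2}.$$
Solving this quadratic inequality proves the claim.

**Item 4.** We have $\mathbb E\|Z\|^2\le\bar d^2$. This is immediate in the Gaussian case. In the other case, a beta integral gives $\mathbb E\|Z\|^2=d^2\frac{d(d+1)}{(3d-1)(3d-2)}\le d^2$. The claim follows because $G\le C+H\Delta+H\Gamma$, the noise $Z$ is independent of $G$, and $\Pi$ is nonexpansive. ∎

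### C.2 Proof of Proposition 2

**Privacy and cost.** Changing one sample affects one round, and changes at most two counts by one each. Without truncation of the noise, that round is an $\varepsilon$-DP Laplace mechanism. Truncation alters the two relevant coordinates with probability at most $e^{-4\Lambda}$. The additive privacy error is thus at most $(1+e^\varepsilon)e^{-4\Lambda}\le\delta$.

If $i$ is the last round that draws samples, then $C\ge2^{a_i}b$. The number of samples used is $(2^{i+1}-1)m=m+2a_im/\ell$, as claimed.

**Size of the threshold.** For the analysis, run all rounds on independent samples, so that every level $k\ge1$ is heavy or light. Let $\hat k$ be the level selected when the cap $\bar C$ is ignored. Then $C=\min\{2^{\hat k}b,\bar C\}$, and $\hat k$ is either zero or heavy. For a level $k$ in round $i$, write $n_i=2^im$ and $\pi_k=\mathbb EN_k/n_i$.

Let $k^\star$ be the least $k\ge0$ with $2^kb>\omega_Y(q)/q$. Then $k^\star\le1+2t_Y$. For $k>k^\star$,
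$$\pi_k\le\Pr(Y>2^{k-1}b)\le q\,2^{k^\star+1-k}.$$
Level $k$ can be heavy only if $N_k>8qn_i$ or its truncated noise exceeds $8\min\{k,\Lambda\}/\varepsilon$. The latter is impossible when $k\ge\Lambda$. Since $8qn_i\ge8$,
$$\Pr(k\text{ is heavy})\le2^{-8(k-k^\star)}+e^{-4k}.$$
Thus $\hat k$ is almost surely finite and $\mathbb E4^{\hat k}\le K4^{k^\star}$. This proves the bound on $C$.

**Bias.** For a level $k\le k^\star$ in round $i$,
$$\min\{k,\Lambda\}\le2^{i+1}\big(1+\min\{t_Y,\ell,\Lambda\}\big),$$
so $h_k\le24pn_i$. Put $\bar p=96p$. If $\pi_k\ge\bar p$, then $k$ can be light only if $N_k\le\pi_kn_i/2$ or $\zeta_k\le-\pi_kn_i/4$. This has probability at most $2e^{-\varepsilon\pi_kn_i/8}$. Consequently
$$\|\pi_k1\{k\text{ light}\}\|_{L^2}\le\frac K{\varepsilon n_i}\le K2^{-i}p\qquad(k\le k^\star,\ \pi_k\ge\bar p). \tag{12}$$
In particular, the left side is at most $Kp$ for every $k\le k^\star$.

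Let $k_0$ be the least $k\ge0$ with $\Pr(\mathrm{lev}>k)\le\bar p$. Then $k_0\le k^\star$, and
$$\mathbb E[(Y-2^{\hat k}b)_+\mid\hat k]\le\omega_Y(\bar p)+\sum_{\hat k<k\le k_0}2^kb\Pr(\mathrm{lev}=k).$$
If $k_0=0$, the sum is empty. Otherwise $\Pr(Y>2^{k_0-1}b)>\bar p$, and hence $2^{k_0-1}b\,\bar p\le\omega_Y(\bar p)$.

Suppose the search stops in round $i$. Every level in $(\hat k,a_{i+1})$ is light and has $\pi_k=\Pr(\mathrm{lev}=k)$. The levels $k\ge a_{i+1}$ are pooled in the light level $a_{i+1}$. They enter the sum only if $a_{i+1}\le k_0$, and in that case $\pi_{a_{i+1}}>\bar p$. So, whichever round is last, the sum is at most
$$\sum_{k=1}^{k_0}2^kb\,\pi_k1\{k\text{ light}\}+2^{k_0}b\sum_{i:\,a_{i+1}\le k_0}\pi_{a_{i+1}}1\{a_{i+1}\text{ light}\}.$$
By (12), both series are geometrically dominated in $L^2$. Their total $L^2$ norm is at most $K2^{k_0}bp\le K\omega_Y(p)$.

Finally, $\bar C>\omega_Y(q)/q$ implies $\Pr(Y>\bar C)\le q$. The cap therefore adds at most $\omega_Y(q)\le\omega_Y(p)$ to the bias. ∎

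### C.3 Proof of Theorem 2

Write $\omega=\omega_\xi$. We show that Algorithm 3 with parameter $\alpha$ has error at most $K(\alpha+R_\alpha(\omega))$. Running it with $c\alpha$ increases $t$ and the logarithm in (6) by at most a constant, which gives the stated theorem. With the constant in (6) at least $4A^4$, we have $T\ge\log(e\lambda D^2/\alpha)$.

**Step 1: sample budget and privacy.** We always have $r_j\le2D$ and $C_j/b_j\le Ar_j/r_{j-1}$. The product of these ratios telescopes, so
$$\sum_j\log_2(C_j/b_j)\le J\log_2A.$$
Also $J\le2T$ and $\sum_jm_j\le3N$. By Proposition 2, on every dataset the algorithm uses at most
$$2\cdot3N+2m_0J\log_2A+N+2N\le(9+4\log_2A)N\le n$$
samples. Each sample costs at most two gradient evaluations.

Every step size satisfies $\eta H\le\varepsilon/(32\bar d)$. Samples are read in order, and the position of each batch depends only on earlier private outputs. Changing one sample therefore leaves the law of the transcript before its batch unchanged. That batch is processed by an $(\varepsilon,\delta)$-DP step, and the rest is post-processing. So the algorithm is $(\varepsilon,\delta)$-DP.

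**Step 2: the noise floor.** For a batch size $m$, let $q=\bar d/(m\varepsilon)$ and define
$$p(m)=\frac{\bar d+\min\{\Lambda,\log(1+\omega(q)/\sqrt{\lambda\alpha})\}}{m\varepsilon},\qquad\rho(m)=\sqrt{\frac\alpha\lambda}+\frac{\omega(p(m))+\sqrt{V/m}}{\lambda}.$$
Dividing $m$ by $a\ge1$ increases the logarithm by at most $\log a$. Hence
$$\rho(m/a)\le a^2\rho(m),\qquad\lambda\rho(n)^2\le3(\alpha+R_\alpha(\omega)). \tag{13}$$

Every call to Algorithm 2 has $qb\ge\sqrt{\lambda\alpha}$. If $\omega\not\equiv0$, then (5) gives
$$t_Y\le\log\big(1+\omega(q)/\sqrt{\lambda\alpha}\big)+qH\Delta/\omega(q).$$
So the quantity $p$ of Proposition 2 satisfies $p\le p(m)+q^2H\Delta/\omega(q)$. The slope of $\omega$ beyond $q$ is at most $\omega(q)/q$, which yields $\omega(p)\le\omega(p(m))+qH\Delta$. This last bound is trivial if $\omega\equiv0$.

Combining it with (5), Proposition 2 gives the following whenever its condition on $\bar C$ holds:
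$$\|qC/\lambda\|_{L^2}\le K\big(qb/\lambda+\rho(m)+\kappa q\Delta\big),\qquad\|\beta/\lambda\|_{L^2}\le K\big(\rho(m)+\kappa p\Delta\big). \tag{14}$$

**Step 3: one epoch.** Let $\Delta_j=\operatorname{dist}(x_j,\mathcal X^\star)$, and condition on everything before epoch $j$. Abbreviate $\Delta=\Delta_{j-1}$, $m=m_j$, $q=q_j$ and $\rho=\rho(m_j)$. We claim that, with $K$ independent of $A$,
$$\|\Delta_j\|_{L^2}+A^2\|r_j\|_{L^2}\le\frac KA\big(\Delta+A^2r_{j-1}\big)+KA^2\rho. \tag{15}$$
If $\omega(q)>\lambda D$, then $\Delta_j\le D\le\rho$ and $r_j\le2\rho$, so (15) holds.

Suppose $\omega(q)\le\lambda D$. We have $\kappa q\le A^{-3}$, so (5) gives $\omega_Y(q)<2\lambda D=q\bar C$, and (14) applies. Since $\ell=m/m_0$, we also have $\kappa p\le2A^{-3}$. Therefore
$$\|r_j\|_{L^2}\le K\big(r_{j-1}/A+\rho+\Delta/A^3\big),\qquad\|\beta/\lambda\|_{L^2}\le K\big(\rho+\Delta/A^3\big). \tag{16}$$

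Now condition also on $C_j$, and apply Proposition 1 with $z=x$ and $\eta m=A^2/\lambda$. Because $1/m\le q$,
$$B\le\Delta+A^2(\beta/\lambda+\rho+r_j).$$
Items 1 and 3 give $\|\Gamma\|_{L^2}\le14B$. Item 2 with $w=x^\star$ then gives
$$\mathbb Ef(\bar y)-f^\star\le\frac{\Delta^2}{2\eta m}+2\eta v+14\beta B\le\frac{23B^2}{\eta m}.$$
By quadratic growth, $\|\operatorname{dist}(\bar y,\mathcal X^\star)\|_{L^2}\le7B/A$. Item 4 gives
$$\|x_j-\bar y\|_{L^2}\le32A^2(r_j+15\kappa qB)\le32A^2r_j+480B/A.$$
So, given $C_j$, we have $\|\Delta_j\|_{L^2}\le K(B/A+A^2r_j)$. Averaging over $C_j$ and using (16) proves (15).

**Step 4: all epochs.** Fix $A$ so that $K/A\le1/8$ in (15), and from now on absorb $A$ into $K$. Let $\Psi_j=\|\Delta_j\|_{L^2}+A^2\|r_j\|_{L^2}$, with unconditional norms. Then $\Psi_j\le\Psi_{j-1}/8+K\rho(m_j)$.

Since $m_j\ge2^{j-J}N$, (13) gives $\rho(m_j)\le4^{J-j}\rho(N)$. Also $8^{-T}D\le\sqrt{\alpha/\lambda}\le\rho(N)$. Thus
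$$\|\Delta_J\|_{L^2}\le K\Big(8^{-J}D+\sum_{j\le J}2^{j-J}\rho(N)\Big)\le K\rho(N). \tag{17}$$

**Step 5: the last threshold.** Condition on $x_J$, and put $\Delta=\Delta_J$ and $q=q_J$. The last call to Algorithm 2 has no cap, so (14) applies. From $\omega_Y(q)\le\lambda D+\omega(q)$ we get
$$t_Y\le\log\big(1+\sqrt{\lambda D^2/\alpha}\big)+\frac{\omega(q)}{\lambda D}\le T+\frac{\omega(q)}{\lambda D}.$$
Since $1\le T\le N\varepsilon/\kappa$ and $\Delta\le D$, it follows that $\kappa p\Delta\le2\Delta+\omega(q)/\lambda$. Define
$$W=\Delta+\big(\beta+\sqrt{V/N}+qC\big)/\lambda.$$
By (14) and (17), the unconditional norm satisfies
$$\|W\|_{L^2}\le K\rho(N). \tag{18}$$

**Step 6: from distance to excess loss.** Condition on $x_J$ and $C$. All remaining phases share the same $x^\star$, $\tilde f$, $\beta$ and $v$. Phase $k$ has step size $\eta_k=4^{-k}/(\lambda N)$ and $n_k=2^{-k}N$ samples. Denote its average iterate by $\bar y_k$ and its maximal distance from $x^\star$ by $\Gamma_k$.

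For the analysis, add a phase $k=\log_2N$ with one sample. Its average iterate equals its starting point, which is the output of the algorithm.

Item 1 of Proposition 1, applied to phase $0$, gives $\eta_0\sqrt{Nv}\le2W$. Hence $\eta_kv\le4\cdot4^{-k}\lambda W^2$. Items 3 and 4 give
$$\|\Gamma_k\|_{L^2}\le\|z_k-x^\star\|_{L^2}+14\cdot4^{-k}W,$$
$$\|z_{k+1}-\bar y_k\|_{L^2}\le32\cdot4^{-k}\big(W+\|\Gamma_k\|_{L^2}\big).$$
So $W+\|z_k-x^\star\|_{L^2}$, which starts at no more than $2W$, grows by a factor of at most $1+K4^{-k}$ in phase $k$. The product of these factors is bounded. Therefore, for all $k$,
$$\|\Gamma_k\|_{L^2}\le KW,\qquad\|z_{k+1}-\bar y_k\|_{L^2}\le K4^{-k}W.$$

Set $\bar y_{-1}=x^\star$ and $\mathcal E_k=\mathbb Ef(\bar y_k)-f^\star$. Apply item 2 in phase $k$ with $w=\bar y_{k-1}$, which is independent of that phase's samples. Since $\eta_kn_k=8^{-k}/\lambda$,
$$\mathbb E\tilde f(\bar y_k)-\mathbb E\tilde f(\bar y_{k-1})\le K2^{-k}\lambda W^2+4\eta_kH\mathcal E_{k-1}.$$
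Sum over the phases up to $k$. Replacing $\tilde f$ by $f$ costs at most $\beta\,\mathbb E\Gamma_k\le K\lambda W^2$. Moreover, $\sum_k4\eta_kH\le16\kappa/(3N)\le\frac12$. Hence
$$\mathcal E_k\le K\lambda W^2+\tfrac12\max_j\mathcal E_j\quad\text{for every }k,$$
and so $\max_k\mathcal E_k\le K\lambda W^2$.

By (18) and (13), the error is at most $K\lambda\rho(N)^2\le K(\alpha+R_\alpha(\omega))$. ∎

## D Proofs from Section 5

### D.1 Proof of Theorem 3

Theorem 1 gives the lower bound $cR_\infty(\omega)$. If $t<16\bar d$, then $R_\alpha\le17^2R_\infty$ and we are done.

Suppose $t\ge16\bar d$, and let $u=\min\{1,t/(16n\varepsilon)\}$. Then $\omega(u)\ge\omega(\bar d/(n\varepsilon))$, so the definition of $t$ gives
$$\frac{\omega(u)^2}{\lambda\alpha}\ge(e^t-1)^2\ge e^t.$$

In the notation of Appendix B.1, compare the interpolation problem $P_0$ with the problem $P_1$ given by $X=\frac12Q(U)1\{U\le u\}e_1$. The minimizer of $P_1$ is $\omega(u)e_1/(2\lambda)$. It lies in $\mathcal X$ because $R_\alpha(\omega)\le\lambda D^2$, so $P_1\in\mathcal P(\omega)$.

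Let $E=\{\|\hat x\|\ge\omega(u)/(4\lambda)\}$. Markov's inequality gives $\Pr_{P_0}(E)\le32\lambda\alpha/\omega(u)^2\le32e^{-t}$. Apply (10) with $k=t/(4\varepsilon)$, and use $16\le t\le\Lambda$:
$$\Pr\nolimits_{P_1}(E)\le e^{t/4}\big(32e^{-t}+3e^{-t/2}\big)+\tfrac14\le\tfrac12 .$$
Outside $E$, the excess loss under $P_1$ is at least $\omega(u)^2/(32\lambda)$. Thus $\mathrm{Err}(M)\ge\omega(u)^2/(64\lambda)$ on $P_1$. Since $\omega((\bar d+t)/(n\varepsilon))\le17\omega(u)$, this and Theorem 1 prove the claim. ∎

### D.2 Proof of Corollary 3

Take $\omega(u)=L\min\{u,1\}$ and $q=d/(n\varepsilon)$. All samples in Appendices B.1 and D.1 then have gradients of norm at most $\lambda D/2+L/2\le L$ on $\mathcal X$. The only interpolation guarantee used there is the one for $P_0$. So Theorem 3 applies within the class of $L$-Lipschitz problems.

Let $\alpha$ be the algorithm's worst-case interpolation error in this class, or any positive upper bound on it. We first check that $R_\alpha(\omega)\le\lambda D^2$. If not, increase $\alpha$ until equality holds. This is possible by continuity, since $R_\infty(\omega)\le R_L<\lambda D^2$. Theorem 3 would then contradict the hypothesis on $\gamma R_L$, provided its constant $c$ is small enough.

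Theorem 3 now gives $R_\alpha(\omega)\le K\gamma R_L<L^2/\lambda$. It follows that $(d+t)/(n\varepsilon)<1$ and
$$t\le K\sqrt\gamma\,(d+\varepsilon\sqrt n).$$
By the definition of $t$, we have $\alpha\ge L^2q^2e^{-2t}/\lambda$. Finally,
$$R_L=\frac{L^2q^2}{\lambda}\Big(1+\frac{\varepsilon^2n}{d^2}\Big)\le\frac{L^2q^2}{\lambda}e^{\varepsilon\sqrt n}.$$
Combining these bounds proves the corollary. ∎
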